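# Exact Discounting Conditions for Kreps–Porteus and Risk-Sensitive Dynamic Programs with Bounded Rewards

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We ask how much discounting a dynamic program needs when the discount factor depends on the state and the action, may exceed one, and the agent is not neutral to risk in continuation values. The state space is Borel, rewards are bounded, and standard compactness and continuity conditions hold. A program is called well posed if the finite-horizon values of all plans converge, uniformly and geometrically, from every sufficiently high terminal value. For discount factors bounded above and away from zero, we obtain two necessary and sufficient conditions. Under Kreps–Porteus preferences with nondecreasing relative risk aversion and uniformly positive rewards, the cumulative discount factor must decay in the power mean of order $1-\gamma_\infty$, where $\gamma_\infty$ is relative risk aversion at infinity. Under risk-sensitive preferences with rewards of either sign, it must fall to one half with uniformly positive probability, and an explicit relative entropy index must be positive. Eventual discounting in expectation is then neither necessary nor sufficient. With untruncated lognormal AR(1) discount shocks and uniformly positive rewards, the risk-sensitive program is solvable for all parameter values.

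*Keywords:* Dynamic programming, Eventual discounting, Recursive preferences, Risk sensitivity, Relative entropy

## 1. INTRODUCTION

Discount factors in economic models respond to shocks, to consumption (Uzawa, 1968) and to investment in patience (Becker and Mulligan, 1997). They may also exceed one for a time. Let $D_n$ be the product of the first $n$ discount factors. With additive utility, the usual assumption $\beta<1$ can be replaced by *eventual discounting*: for some $n$, the expectation of $D_n$ is uniformly below one. Stachurski and Zhang (2021) develop this condition for exogenous discounting. Yeh (2024) extends it to discount factors that depend on actions, and shows that it is also necessary when rewards are positive.

Much less is known for recursive preferences. Stachurski and Zhang (2021, Section 7) ask what changes when discounting is endogenous, and how close to necessary their conditions are under recursive preferences. To our knowledge, exact answers exist only for power certainty equivalents, and only without control or with finitely many states.

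This paper answers the two questions together, for bounded rewards on Borel state spaces. We call a program *well posed* if the finite-horizon values of all plans converge, uniformly and geometrically, from all sufficiently high terminal values. The first two results assume that the discount factor is bounded above and away from zero.

The first result concerns Kreps–Porteus preferences whose relative risk aversion increases weakly to a limit $\gamma_\infty\le\infty$, with uniformly positive rewards. The program is well posed if and only if the power mean of $D_n$ of order $1-\gamma_\infty$ decays geometrically (Theorem 3.1). No other feature of the risk attitude matters. For risk-sensitive preferences $\gamma_\infty=\infty$, and the condition says only that $D_n\le 1/2$ has uniformly positive probability for some $n$. It can hold even when $D_n\to\infty$ almost surely.

The second result concerns risk-sensitive preferences with rewards of either sign. Such an agent acts as if an adversary distorted the transition law at a cost in relative entropy. When rewards are positive, the adversary steers toward impatience, which keeps values finite. When they are negative, it steers toward patience, and it may be able to cancel discounting altogether. Theorem 4.1 shows that the program is well posed if and only if the preceding probability condition holds and cancelling discounting is unprofitable for the adversary. Profitability is measured by an explicit variational formula, and the critical case is included.

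These results locate the role of eventual discounting. For a risk-sensitive agent with nonnegative terminal values, it is exactly the condition that covers all nonnegative rewards, and it then covers small losses too (Corollary 4.1). It does not cover large losses. A two-state example meets every hypothesis of Theorem 7.1 of Yeh (2024), yet its Bellman equation has no solution.

*Related literature.* Peng, Stachurski and Yeh (2026) give general sufficient conditions based on contraction with respect to a discount operator, and prove necessity for finite additive models with positive rewards. Their condition implies uniqueness throughout the value space, which fails on the space of all bounded functions in many programs that we solve (Proposition 5.1). Bloise, Le Van and Vailakis (2024) use the spectral radius of a sublinear operator. For Epstein–Zin utility, exact conditions are due to Borovička and Stachurski (2020), Stachurski, Wilms and Zhang (2024) and Sargent and Stachurski (2024, Proposition 7.3.5) without control, and to Stachurski and Zhang (2026, Theorem 6.2) for a finite program.

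Risk-sensitive recursive preferences go back to Hansen and Sargent (1995). Bäuerle and Jaśkiewicz (2018) treat constant discounting, while Yeh (2024) and Peng and Stachurski (2025) propose sufficient conditions for variable discounting. Christensen (2022) and Montrucchio and Stanca (2026) study existence and multiplicity when the discount factor is constant and consumption is unbounded. Breakdown at high risk sensitivity is familiar from linear-quadratic control (Whittle, 1990) and optimal stopping (Denardo and Rothblum, 1979).

We borrow several ideas. The link between increasing relative risk aversion and subhomogeneity is used by Marinacci and Montrucchio (2010), and our convergence estimate is a nonstationary version of that of Du (1990). Our entropy index reduces, when $\beta\equiv1$, to the formulas of Donsker and Varadhan (1975) and Anantharam and Borkar (2017). The two conditions of Theorem 4.1 resemble the shortest path assumptions of Bertsekas and Tsitsiklis (1991), imposed on the adversary.

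Section 2 describes the model. Section 3 treats Kreps–Porteus preferences and Section 4 treats risk-sensitive preferences. Section 5 contains applications and the counterexample. Section 6 allows unbounded discount factors. Proofs are in the appendix.

## 2. RECURSIVE DECISION PROCESS

**2.1. Preliminary.** For a Borel space $\mathsf X$, let $mb\mathsf X$ and $cb\mathsf X$ be the bounded Borel and the bounded continuous real functions on $\mathsf X$. Both carry the supremum norm $\|\cdot\|$ and the pointwise order. Let $mb\mathsf X_+$ be the nonnegative elements of $mb\mathsf X$. For $\ell\in mb\mathsf X$, put

$$W_\ell:=\{v\in mb\mathsf X:\ \inf(v-\ell)>0\}.$$

The *power mean* of order $q$ of a positive random variable $Y$ is $(\mathbb EY^q)^{1/q}$, read as $\exp\mathbb E\ln Y$ when $q=0$. Relative entropy is written $\mathrm{KL}(\cdot\,\|\,\cdot)$.

**2.2. The Model.** The state space $\mathsf X$ and the action space $\mathsf A$ are Borel spaces. The feasible correspondence is $\Gamma$, with graph $\mathsf G$. The reward $r$ and the discount factor $\beta$ are real functions on $\mathsf G$, and $P$ is a stochastic kernel from $\mathsf G$ to $\mathsf X$. The next condition is assumed in Sections 2–5.

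**Condition 2.1.**

- (i) $\Gamma$ is nonempty, compact-valued and continuous.
- (ii) $r$ and $\beta$ are continuous and bounded, and $\underline\beta:=\inf\beta>0$.
- (iii) $(x,a)\mapsto\int f\,dP(x,a,\cdot)$ is continuous for every $f\in cb\mathsf X$.

The recursive decision process $\mathcal R$ has the value aggregator

$$B(x,a,v):=r(x,a)+\beta(x,a)M_{x,a}v,\qquad M_{x,a}v:=\phi^{-1}\Big(\int\phi(v(x'))\,P(x,a,dx')\Big),\tag{1}$$

defined for $v$ in a value space $V$. We consider two cases.

- *Kreps–Porteus* (Kreps and Porteus, 1978): $\phi$ is twice continuously differentiable on $(0,\infty)$ with $\phi'>0$, the reward satisfies $\inf r>0$, and $V=W_0$.
- *Risk-sensitive*: $\phi(t)=-e^{-\theta t}$ with $\theta>0$, the reward may take either sign, and $V=mb\mathsf X$.

Let $\Sigma$ be the set of *policies*, that is, Borel selections from $\Gamma$. The policy operators and the Bellman operator are

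$$T_\sigma v(x):=B(x,\sigma(x),v),\qquad Tv(x):=\sup_{a\in\Gamma(x)}B(x,a,v).$$

The *Bellman equation* is $v=Tv$, and $\sigma$ is *$v$-greedy* if $T_\sigma v=Tv$. A *plan* is a sequence $\pi=(\sigma_0,\sigma_1,\dots)$ of policies. Its $n$-period value with terminal value $v$ is $T^n_\pi v:=T_{\sigma_0}\cdots T_{\sigma_{n-1}}v$. A policy is identified with the plan that repeats it.

**2.3. Discounting of Order $q$.** A plan $\pi$ and an initial state $x$ determine a law $\mathbb P^\pi_x$ of the states and actions $(X_t,A_t)$. Put $D_n:=\prod_{t<n}\beta(X_t,A_t)$. For $q\in\mathbb R$, define

$$d_n(q):=\sup_{x,\pi}\big(\mathbb E^\pi_xD_n^q\big)^{1/q},\qquad \rho(q):=\lim_{n\to\infty}d_n(q)^{1/n},\qquad\rho(-\infty):=\inf_{q\in\mathbb R}\rho(q).$$

Eventual discounting in the sense of Yeh (2024, Assumption 3.2) is the inequality $\rho(1)<1$. We say that $\mathcal R$ is *possibly discounting* if

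$$\inf_{x,\pi}\mathbb P^\pi_x\{D_n\le1/2\}>0\quad\text{for some }n.\tag{2}$$

Let $M^q_{x,a}h$ denote the power mean of order $q$ of $h$ under $P(x,a,\cdot)$.

**Lemma 2.1.** *The following statements hold.*

- (a) *For real $q$, $\rho(q)$ exists and equals $\inf_nd_n(q)^{1/n}$. It is nondecreasing in $q$.*
- (b) *$\mathcal R$ is possibly discounting if and only if $\rho(-\infty)<1$.*
- (c) *If $\rho(p)<1$ for some $p\in[-\infty,\infty)$, then there are a real $q>p$, a number $\lambda\in(0,1)$ and a continuous $w\in W_0$ such that $\beta(x,a)M^q_{x,a}w\le\lambda w(x)$ on $\mathsf G$.*

**2.4. Optimality.** Let $W\subset V$ contain all sufficiently large constants. We say that $\mathcal R$ is *well posed on $W$* if there are functions $v_\pi$ such that, for every $v\in W$,

$$\sup_\pi\|T^n_\pi v-v_\pi\|\to0\quad\text{geometrically}.\tag{3}$$

We say that $\mathcal R$ is *well posed* if this holds for some such $W$. The lifetime values $v_\pi$ are then uniformly bounded and do not depend on $W$. The *value function* is $v^*:=\sup_\pi v_\pi$, and $\sigma$ is *optimal* if $v_\sigma=v^*$.

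Value function iteration (VFI) is the sequence $T^nv$. Given $m\in\mathbb N\cup\{\infty\}$, a *policy iteration sequence* starts from $v_0=v_{\sigma_0}$ and sets $v_{k+1}=T^m_{\sigma_{k+1}}v_k$, where $\sigma_{k+1}$ is $v_k$-greedy. Finite $m$ gives optimistic policy iteration. The case $m=\infty$, read as $v_{k+1}=v_{\sigma_{k+1}}$, is Howard's.

**Proposition 2.1.** *Let $\mathcal R$ be well posed on $W_\ell\subset V$. Suppose that, for some $\varepsilon>0$, $T_\sigma v\ge\ell+\varepsilon$ for all $\sigma\in\Sigma$ and $v\in W_\ell$. Then*

- (a) *$v_\sigma$ is the unique fixed point of $T_\sigma$ in $W_\ell$,*
- (b) *$v^*$ is continuous, and it is the unique solution of the Bellman equation in $W_\ell$ and the greatest solution in $V$,*
- (c) *VFI converges geometrically to $v^*$ from every continuous $v\in W_\ell$,*
- (d) *a policy is optimal if and only if it is $v^*$-greedy, and such a policy exists, and*
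- (e) *every policy iteration sequence converges geometrically to $v^*$.*

When (3) and (a)–(e) are true, we say that *the optimality results hold on $W_\ell$*. Part (e) applies whenever the required greedy policies exist, as they do when $\mathsf A$ is finite.

## 3. KREPS–PORTEUS PREFERENCES

This section treats the Kreps–Porteus case. Let $\gamma(t):=-t\phi''(t)/\phi'(t)$ be relative risk aversion toward continuation values.

**Assumption 3.1.** $\gamma$ is nondecreasing on $(0,\infty)$.

The limit $\gamma_\infty:=\lim_{t\to\infty}\gamma(t)$ then exists in $(-\infty,\infty]$. Concavity of $\phi$ is not required.

**Theorem 3.1.** *Suppose that Condition 2.1 and Assumption 3.1 hold and $\inf r>0$. Then the following statements are equivalent.*

- (a) *$\rho(1-\gamma_\infty)<1$.*
- (b) *$\mathcal R$ is well posed.*
- (c) *$\sup_{n,\pi}\|T^n_\pi v\|<\infty$ for some $v\in W_0$.*
- (d) *The Bellman equation has a solution in $W_0$.*

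*If they are true, then the optimality results hold on $W_0$.*

No irreducibility, compactness or ordering of the state space is assumed. Condition (a) does not involve the reward, and it involves $\phi$ through a single number.

**Example 3.1.** Each of the following satisfies Assumption 3.1. Here $b\ge0$, and $k>0$ is different from one.

| $\phi(t)$ | Exact condition |
|---|---|
| $t$ | $\rho(1)<1$ (eventual discounting) |
| $\ln(t+b)$ | $\sup_{x,\pi}\mathbb E^\pi_x\ln D_n<0$ for some $n$ |
| $(t+b)^{1-k}/(1-k)$ | $\rho(1-k)<1$ |
| $-e^{-\theta t}$ | possible discounting (2) |

Since $\rho$ is nondecreasing, an agent with a larger $\gamma_\infty$ needs less discounting. $\square$

## 4. RISK-SENSITIVE PREFERENCES

We now take $\phi(t)=-e^{-\theta t}$ and allow rewards of either sign. When $\beta$ is constant, the sign of the reward is a normalization. When $\beta$ varies, adding a constant to $r$ changes preferences, and a second condition appears.

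**4.1. Balanced Measures.** Every finite measure $\mu$ on $\mathsf G\times\mathsf X$ can be written as $\mu_{\mathsf G}(dx,da)\,Q(x,a,dx')$ for a stochastic kernel $Q$, which we regard as a distorted belief. Define its *entropy* and its *imbalance* by

$$H(\mu):=\int\beta(x,a)\,\mathrm{KL}\big(Q(x,a,\cdot)\,\|\,P(x,a,\cdot)\big)\,d\mu_{\mathsf G},$$

$$\Delta\mu(E):=\int\big[\beta(x,a)\mathbb 1_E(x')-\mathbb 1_E(x)\big]\,d\mu .$$

Thus $\Delta\mu$ is a signed measure on $\mathsf X$, and we write $\|\Delta\mu\|$ for its total variation. A probability measure $\mu$ is *balanced* if $\Delta\mu=0$. Under a balanced measure, discounted mass reproduces itself from one period to the next, so the belief $Q$ cancels discounting.

Put $J(\mu):=\int r\,d\mu+H(\mu)/\theta$. The *entropy index* of $\mathcal R$ is

$$g:=\lim_{\varepsilon\downarrow0}\ \inf\big\{J(\mu):\ \mu\text{ is a probability measure and }\|\Delta\mu\|\le\varepsilon\big\},\tag{4}$$

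where $\inf\emptyset=\infty$. Let $H^*\in[0,\infty]$ be the same limit with $H$ in place of $J$. It depends on neither $r$ nor $\theta$, and

$$\inf r+H^*/\theta\ \le\ g\ \le\ \sup r+H^*/\theta.\tag{5}$$

**Proposition 4.1.** *Under Condition 2.1,*

$$g=\sup_{v\in mb\mathsf X}\ \inf_{(x,a)\in\mathsf G}\{B(x,a,v)-v(x)\}.\tag{6}$$

*If $\mathsf X$ is compact, then $g$ is the minimum of $J$ over balanced measures, or $\infty$ if there are none.*

We call $\ell\in mb\mathsf X$ a *strict subsolution* if $\inf_{\mathsf G}\{B(x,a,\ell)-\ell(x)\}>0$. By (6), one exists exactly when $g>0$.

**4.2. Optimality.**

**Theorem 4.1.** *Suppose that Condition 2.1 holds and preferences are risk-sensitive. Then $\mathcal R$ is well posed if and only if it is possibly discounting and $g>0$. In that case the optimality results hold on $W_\ell$ for every strict subsolution $\ell$.*

*If $g<0$, then for every $v\in mb\mathsf X$,*

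$$\inf_{x,\pi}T^n_\pi v(x)\le\sup v+ng\to-\infty .$$

Suppose, for example, that $\mathsf X$ is compact, $\sup r<0$ and (2) holds. Then $\mathcal R$ is well posed exactly when

$$\theta<\inf_{\mu\ \text{balanced}}\frac{H(\mu)}{\int|r|\,d\mu}.$$

The breakdown point is the least entropy, per unit of loss, at which discounting can be cancelled.

The next result gives the exact condition for three classes of rewards, with the zero terminal value allowed.

**Corollary 4.1.** *Fix $\Gamma$, $\beta$, $P$ and $\theta$ as in Theorem 4.1, and let $r$ range over the bounded continuous rewards.*

- (a) *$\mathcal R$ is well posed on $mb\mathsf X_+$ for all $r$ with $\inf r>0$ if and only if it is possibly discounting.*
- (b) *$\mathcal R$ is well posed on $mb\mathsf X_+$ for all $r\ge0$ if and only if $\rho(1)<1$. In that case the same is true whenever $\theta\inf r>-\varepsilon_0$, where $\varepsilon_0>0$ does not depend on $\theta$ or $r$.*
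- (c) *$\mathcal R$ is well posed on $mb\mathsf X_+$ for all $r$ if and only if it is possibly discounting and $H^*=\infty$. In that case it is well posed on $mb\mathsf X$ for all $r$.*

## 5. APPLICATIONS

**5.1. Epstein–Zin Utility.** Let consumption $c(x,a)$ be continuous, bounded and bounded away from zero. Let $k$ be relative risk aversion, let $\psi\ne1$ be the elasticity of intertemporal substitution, and put $\alpha=1-1/\psi$. Along a plan, utility obeys

$$U=\big[c^\alpha+\beta\,(M^{1-k}U')^\alpha\big]^{1/\alpha}.$$

The variable $v=U^\alpha$ obeys (1) with $r=c^\alpha$ and $M=M^p$, where $p=(1-k)/\alpha$. By Theorem 3.1, this recursion is well posed if and only if $\rho(p)<1$. When $\alpha<0$ the agent minimizes $v$. This does not affect (3), and the proof of Proposition 2.1 on $W_0$ goes through with the order reversed.

If $\beta$ depends only on an exogenous finite irreducible chain with matrix $\Lambda$, and $p\neq0$, then $\rho(p)^p$ is the Perron root of $\big(\beta(z)^p\Lambda(z,z')\big)$. We thus recover the criterion of Sargent and Stachurski (2024), and extend it to Borel state spaces and endogenous discounting.

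**5.2. Finite Risk-Sensitive Programs.** Let $\mathsf X$ and $\mathsf A$ be finite. A *cycle* is a list $(x_0,a_0),\dots,(x_{k-1},a_{k-1})$ in $\mathsf G$ with distinct states such that $P(x_i,a_i,\{x_{i+1}\})>0$ for all $i$, where $x_k:=x_0$. Its *product* is $\prod_i\beta(x_i,a_i)$. It is a *$\sigma$-cycle* if $a_i=\sigma(x_i)$ for all $i$.

**Proposition 5.1.** *For a finite risk-sensitive program, the following statements hold.*

- (a) *$\mathcal R$ is possibly discounting if and only if, under every $\sigma$ and from every state, some $\sigma$-cycle with product below one can be reached.*
- (b) *$\mathcal R$ is well posed for all rewards if and only if every cycle has product below one.*
- (c) *Suppose that no cycle has product exactly one and that every $\sigma$ has a $\sigma$-cycle with product above one. If $\mathcal R$ is well posed, then the Bellman equation has at least two solutions in $\mathbb R^{\mathsf X}$.*

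Part (c) covers, generically, models in which a state with $\beta>1$ can repeat whatever the agent does. In such models the restriction to high terminal values in Theorem 4.1 cannot be removed, and no contraction argument on all of $\mathbb R^{\mathsf X}$ can succeed.

**Example 5.1** (Eventual discounting is neither sufficient nor necessary). Let $\mathsf X=\{1/2,3/2\}$, with one action, $\beta(x)=x$ and a constant reward $r$. States are IID, and $3/2$ has probability $\omega\in(0,1)$.

A solution of the Bellman equation has the form $v(x)=r+xm$, where $m=Mv$. In terms of $s=e^{-\theta m/2}>0$, the equation for $m$ is

$$\omega s^2-e^{\theta r}s+1-\omega=0 .$$

There are two solutions, one or none according as $\theta r-\frac12\ln\big(4\omega(1-\omega)\big)$ is positive, zero or negative.

This agrees with Theorem 4.1. A balanced measure has $\int\beta\,d\mu=1$, so it gives equal weight to the two states. By convexity of relative entropy, the cheapest belief is the fair coin. Hence $H^*=-\frac12\ln\big(4\omega(1-\omega)\big)$ and $g=r+H^*/\theta$.

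If $\omega=9/10$, then $\mathbb E\ln\beta>0$ and $D_n\to\infty$ almost surely. The program is nevertheless well posed on $mb\mathsf X_+$ for every $r>0$.

If $\omega=1/4$, then $\rho(1)=3/4$. The reward, the discount factor and the law of motion are nondecreasing in the state, so the hypotheses of Theorem 7.1 of Yeh (2024) hold. Yet there is no solution when $\theta r<-\frac12\ln\frac43$, and that theorem is false as stated. The gap is in its Lemma 7.1, which multiplies an increasing discount factor by an increasing certainty equivalent. The product need not be increasing when the certainty equivalent is negative. $\square$

## 6. EXTENSION: UNBOUNDED DISCOUNT FACTORS

Condition (2) suggests that, when rewards are positive, a risk-sensitive agent needs no upper bound on $\beta$. We confirm this for an untruncated lognormal shock combined with an endogenous factor, for instance of the Uzawa or Becker–Mulligan type.

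**Condition 6.1.**

- (i) $\mathsf X=\mathsf Y\times\mathbb R$, with states $x=(y,z)$, and $\Gamma$, $r$ and $P$ are as in Condition 2.1.
- (ii) $\beta(x,a)=e^zb(x,a)$, where $b$ is continuous and $0<\underline b\le b\le\bar b<\infty$.
- (iii) Under $P(x,a,\cdot)$, the next shock $Z'$ is normal with mean $m(z):=\alpha_0+\alpha_1z$ and variance $s^2>0$.

Put $\chi(z):=1+\max\{m(z),0\}^2$ and $\kappa(x):=1+e^z\chi(z)$. Let $V_\kappa$ be the set of nonnegative Borel $v$ for which $v/\kappa$ is bounded.

**Theorem 6.1.** *Suppose that Condition 6.1 holds and preferences are risk-sensitive. Then the following statements hold for all $\alpha_0,\alpha_1\in\mathbb R$ and $s,\theta>0$.*

- (a) *If $\inf r>0$, there are functions $v_\pi$ such that $\sup_\pi\|(T^n_\pi v-v_\pi)/\kappa\|\to0$ geometrically for every $v\in V_\kappa$. The function $v^*=\sup_\pi v_\pi$ is continuous and is the unique solution of the Bellman equation in $V_\kappa$. A policy is optimal if and only if it is $v^*$-greedy, and such a policy exists.*
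- (b) *If $\sup r<0$, then $T^3_\pi0\equiv-\infty$ for every plan $\pi$.*

For comparison, take a risk-neutral agent with $b\equiv1$ and $|\alpha_1|<1$. For either sign of the reward, her value is finite exactly when $\alpha_0/(1-\alpha_1)+s^2/(2(1-\alpha_1)^2)<0$. Under any positive degree of risk sensitivity this inequality plays no part, and the sign of the reward decides.

## APPENDIX A. PROOFS

We use three known results.

**Theorem A.1** (Maximum theorem). *If $\Gamma$ satisfies Condition 2.1(i) and $f$ is continuous on $\mathsf G$, then $x\mapsto\max_{a\in\Gamma(x)}f(x,a)$ is continuous and is attained by some $\sigma\in\Sigma$. The same holds for the minimum.*

See Aliprantis and Border (2006, Theorem 17.31) and Hernández-Lerma and Lasserre (1996, Proposition D.5). Write $\check Tv(x):=\inf_{a\in\Gamma(x)}B(x,a,v)$. For continuous $v\in V$, backward induction shows that

$$T^nv=\max_\pi T^n_\pi v\quad\text{and}\quad\check T^nv=\min_\pi T^n_\pi v.\tag{7}$$

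Both functions are continuous, and each is attained at all states by a single plan.

**Theorem A.2** (Pratt, 1964). *Let $\phi_1$ and $\phi_2$ be twice continuously differentiable, with positive derivatives, on an interval $I\subset(0,\infty)$. Suppose that the relative risk aversion of $\phi_1$ is at least that of $\phi_2$ throughout $I$. Then every random variable with values in a compact subset of $I$ has a weakly smaller certainty equivalent under $\phi_1$ than under $\phi_2$.*

**Theorem A.3** (Relative entropy). *For a probability measure $P$ and a bounded measurable $f$,*

$$-\frac1\theta\ln\int e^{-\theta f}dP=\min_Q\Big\{\int f\,dQ+\frac1\theta\mathrm{KL}(Q\|P)\Big\},$$

*and the minimum is attained when $dQ/dP$ is proportional to $e^{-\theta f}$. Relative entropy obeys the chain rule and is jointly convex. On a Polish space it is jointly lower semicontinuous under weak convergence.*

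See Dupuis and Ellis (1997, Section 1.4 and Appendix C).

### A.1. Proofs in Section 2.

*Proof of Lemma 2.1.* Fix a real $q$. On $W_0$, define

$$L_\sigma h(x):=\beta(x,\sigma(x))M^q_{x,\sigma(x)}h,\qquad \hat Lh:=\sup_\sigma L_\sigma h.$$

These maps are order preserving and positively homogeneous. By the Markov property,

$$L_{\sigma_0}\cdots L_{\sigma_{n-1}}\mathbb 1(x)=(\mathbb E^\pi_xD_n^q)^{1/q}.\tag{8}$$

By Theorem A.1, $\hat L^n\mathbb 1$ is continuous and $d_n(q)=\|\hat L^n\mathbb 1\|$. Hence $d_{n+k}(q)\le d_n(q)d_k(q)$. Part (a) follows from Fekete's lemma and the power mean inequality.

For (b), suppose that the infimum in (2) is $\delta>0$. Then $\mathbb E^\pi_xD_n^{-k}\ge2^k\delta$, so $d_n(-k)<1$ for large $k$. Conversely, let $\rho(-k)<1$ with $k>0$, and choose $n$ with $d_n(-k)\le1/4$. Then (2) follows from

$$4^k\le\mathbb E^\pi_xD_n^{-k}\le2^k+\underline\beta^{-nk}\,\mathbb P^\pi_x\{D_n\le1/2\}.$$

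For (c), we first find a real $q>p$ with $\rho(q)<1$. If $p=-\infty$, this is the definition. Otherwise choose $n$ with $d_n(p)<1$. Let $C$ be the cumulant generating function of $\ln D_n$ under $\mathbb P^\pi_x$. The logarithm of the power mean of order $q$ is $\int_0^1C'(tq)\,dt$. Since $C''$ is a variance of $\ln D_n$ under a tilted law, it is bounded uniformly in $x$ and $\pi$. So $\ln d_n(q)$ is Lipschitz in $q$, and $d_n(q)<1$ for some $q>p$.

For this $q$, take $\lambda\in(\rho(q),1)$ and $n$ with $d_n(q)\le\lambda^n$. Following a standard construction (see Gaubert and Gunawardena, 2004), put

$$w:=\min_{0\le j<n}\lambda^{-j}\hat L^j\mathbb 1 .$$

This function is continuous and lies in $W_0$. Since $\lambda^{-n}\hat L^n\mathbb 1\le\mathbb 1$, we have $\hat Lw\le\lambda\min_{1\le j\le n}\lambda^{-j}\hat L^j\mathbb 1\le\lambda w$. $\square$

*Proof of Proposition 2.1.* Since $\phi$ and $\phi^{-1}$ are uniformly continuous on compact intervals, $T_\sigma$ and $T$ are continuous under uniform convergence in $V$. Every $v_\pi$ is at least $\ell+\varepsilon$, and so lies in $W_\ell$. Part (a) now follows from (3).

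For continuous $v\in W_\ell$, (7) gives $\|T^nv-v^*\|\le\sup_\pi\|T^n_\pi v-v_\pi\|$. This proves (c), and shows that $v^*$ is continuous with $Tv^*=v^*$. A $v^*$-greedy policy $\sigma^*$ exists by Theorem A.1. A policy $\sigma$ is $v^*$-greedy exactly when $T_\sigma v^*=v^*$, which by (a) means $v_\sigma=v^*$. This proves (d).

Let $v\in V$ solve the Bellman equation. For a large constant $K$, we have $v\le T^nK\to v^*$. If $v\in W_\ell$, we also have $v\ge T^n_{\sigma^*}v\to v^*$. This proves (b).

For (e), suppose that $v_k\le T_{\sigma_k}v_k$ and $v_k\le v^*$, as is true for $k=0$. Greediness gives $T_{\sigma_{k+1}}v_k\ge v_k$, so $T^j_{\sigma_{k+1}}v_k$ increases in $j$. It stays below $v^*$, because $T_{\sigma_{k+1}}v^*\le v^*$. Hence both inequalities hold for $k+1$, and $v_{k+1}\ge Tv_k\ge T_{\sigma^*}v_k$. It follows that $T^k_{\sigma^*}v_0\le v_k\le v^*$, and (3) applies. $\square$

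### A.2. Proofs in Section 3.

**Lemma A.1.** *Let $u:\mathsf X\to(0,\infty)$ be Borel, and let $\mathcal C_u$ be the set of Borel $h$ such that $tu\le h\le u$ for some $t>0$. Let $\delta\in(0,1)$, and let $S_0,S_1,\dots$ be order preserving self-maps of $\mathcal C_u$ with*

$$S_j(th)\ge tS_jh+(1-t)\delta u\qquad(h\in\mathcal C_u,\ 0<t\le1).$$

*Then there is a function $h_\infty$ such that $|S_0\cdots S_{n-1}h-h_\infty|\le(1-\delta)^nu$ for all $h\in\mathcal C_u$ and all $n$.*

*Proof.* If $f,f'\in\mathcal C_u$ and $f'\ge tf$ with $0<t\le1$, then

$$S_jf'\ge tS_jf+(1-t)\delta u\ge\big[1-(1-\delta)(1-t)\big]S_jf.$$

Write $S^n=S_0\cdots S_{n-1}$. Starting from $f=u$ and $f'=h$, we obtain $[1-(1-\delta)^n]S^nu\le S^nh\le S^nu$. So any two elements of $S^n\mathcal C_u$ differ by at most $(1-\delta)^nu$. These sets decrease with $n$, and the claim follows. $\square$

**Lemma A.2.** *Let Assumption 3.1 hold and $\rho(1-\gamma_\infty)<1$. For $r$ of either sign, there is a continuous $w\in W_0$ such that $T(tw)\le tw-1$ for all large $t$.*

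*Proof.* Take $q$, $\lambda$ and $w$ from Lemma 2.1(c) with $p=1-\gamma_\infty$. Since $1-q<\gamma_\infty$, we have $\gamma\ge1-q$ on $[t\inf w,\infty)$ when $t$ is large. The power mean of order $q$ corresponds to constant relative risk aversion $1-q$. Theorem A.2 therefore gives $M_{x,a}(tw)\le tM^q_{x,a}w$. Hence $T(tw)\le\|r\|+\lambda tw\le tw-1$ for large $t$. $\square$

*Proof of Theorem 3.1.* Write $\underline r:=\inf r$.

Suppose that (a) holds. For $0<t\le1$, the quantity $M(tv)/t$ is the certainty equivalent of $v$ under $\phi(t\,\cdot)$. This function has relative risk aversion $\gamma(t\,\cdot)\le\gamma$. By Theorem A.2, $M(tv)\ge tMv$, and therefore

$$T_\sigma(tv)\ge tT_\sigma v+(1-t)\underline r.$$

Let $u$ be a large multiple of the function $w$ in Lemma A.2. Each $T_\sigma$ maps $\mathcal C_u$ into itself, and Lemma A.1 applies with $\delta=\underline r/\|u\|$. As the multiple grows, the sets $\mathcal C_u$ increase to $W_0$. So $\mathcal R$ is well posed on $W_0$. Since $T_\sigma v\ge\underline r$, Proposition 2.1 gives the optimality results. In particular, (b) and (d) hold.

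Statement (b) clearly implies (c). So does (d), because $v=Tv$ gives $T^n_\pi v\le v$.

Suppose that (c) holds. Let $K:=\sup_{n\ge0,\pi}\|T^n_\pi v\|$ and $q:=1-\gamma(K)$. By Theorem A.2, $Mf\ge M^qf$ for all $f\in W_0$ with $f\le K$. If $f$ is one of the functions $T^n_\pi v$, then so is $T_\sigma f$. With $L_\sigma$ as in (8), it follows that

$$L_\sigma f\le T_\sigma f-\underline r\le(1-\underline r/K)\,T_\sigma f.$$

By homogeneity and induction, $L_{\sigma_0}\cdots L_{\sigma_{n-1}}v\le(1-\underline r/K)^nT^n_\pi v$. Then (8) gives $(\inf v)\,d_n(q)\le K(1-\underline r/K)^n$, so $\rho(q)<1$. Since $q\ge1-\gamma_\infty$, statement (a) follows. $\square$

### A.3. Proofs in Section 4.

For $f\in mb\mathsf X$, let $Q_f(x,a,\cdot)$ be the probability measure with density proportional to $e^{-\theta f}$ with respect to $P(x,a,\cdot)$. By Theorem A.3, $M$ is concave and $Mf'\le Mf+\int(f'-f)\,dQ_f$, where $(x,a)$ is suppressed. If $0\le h\le\delta$, then $Q_{f+h}\ge e^{-\theta\delta}Q_f$ and $Q_{f-h}\le e^{\theta\delta}Q_f$. Consequently,

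$$M(f+h)-Mf\ge e^{-\theta\delta}\int h\,dQ_f,\qquad Mf-M(f-h)\le e^{\theta\delta}\int h\,dQ_f.\tag{9}$$

The operators $T_\sigma$ and $\check T$ are concave, and they are Lipschitz with constant $\|\beta\|$.

By the chain rule, $H(\mu)$ is the relative entropy of $\beta\mu$ with respect to $(\beta\mu)_{\mathsf G}\otimes P$. These two measures have equal mass and depend linearly on $\mu$. So $J$ is convex and positively homogeneous on finite measures, and hence subadditive. If $\mathsf X$ is compact, then so is $\mathsf G$, and both measures depend continuously on $\mu$ by Condition 2.1. In that case $J$ is weakly lower semicontinuous.

*Proof of Proposition 4.1.* Let $\tilde g$ be the right side of (6). For any $v\in mb\mathsf X$ and any probability measure $\mu$, Theorem A.3 gives

$$\inf_{\mathsf G}\{B(x,a,v)-v(x)\}\le J(\mu)+\int v\,d\Delta\mu\le J(\mu)+\|v\|\,\|\Delta\mu\|.$$

Hence $\tilde g\le g$.

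For the reverse inequality, we let the adversary stop at a high price and examine its discounted occupation measure. Fix a real $t>\tilde g$ and $K>0$. Define

$$v_0:=K,\qquad v_{n+1}:=\min\{K,\check Tv_n-t\}.$$

These functions are continuous and decrease in $n$. Suppose that they were uniformly bounded below. By dominated convergence, their limit $v$ would satisfy $v(x)\le B(x,a,v)-t$ on $\mathsf G$, contrary to $t>\tilde g$. So there are $n$ and $x_0$ with $v_n(x_0)\le-K$.

For $0\le j\le n$, let $C_j:=\{v_{n-j}<K\}$, so that $C_n=\emptyset$. For $j<n$, let $\sigma_j$ attain $\check Tv_{n-j-1}$. Starting from the point mass $\nu_0:=\delta_{x_0}$, define finite measures by

$$\mu_j(dx,da,dx'):=\mathbb 1_{C_j}(x)\,\nu_j(dx)\,\delta_{\sigma_j(x)}(da)\,Q_{v_{n-j-1}}(x,a,dx'),$$

$$\nu_{j+1}(E):=\int\beta(x,a)\mathbb 1_E(x')\,d\mu_j.$$

Write $|\cdot|$ for total mass. On $C_j$ we have $v_{n-j}=T_{\sigma_j}v_{n-j-1}-t$, and elsewhere $v_{n-j}=K$. The case of equality in Theorem A.3 thus yields

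$$\int v_{n-j}\,d\nu_j=K\nu_j(\mathsf X\setminus C_j)+J(\mu_j)-t|\mu_j|+\int v_{n-j-1}\,d\nu_{j+1}.$$

Put $\bar\mu:=\sum_{j<n}\mu_j$ and $\zeta:=\sum_{j\le n}\mathbb 1_{\mathsf X\setminus C_j}\nu_j$. Summing over $j$ and using subadditivity, we find

$$-K\ge v_n(x_0)\ge K|\zeta|+J(\bar\mu)-t|\bar\mu|.\tag{10}$$

We also have $\Delta\bar\mu=\sum_{j<n}(\nu_{j+1}-\mathbb 1_{C_j}\nu_j)=\zeta-\delta_{x_0}$.

Let $c:=\|r\|+|t|$. Since $H\ge0$, (10) implies $K(1+|\zeta|)\le c|\bar\mu|$. Therefore $\mu:=\bar\mu/|\bar\mu|$ is a probability measure with $\|\Delta\mu\|\le c/K$. By (10) again, $J(\mu)\le t$. As $K$ is arbitrary, $g\le t$. This proves (6).

Now let $\mathsf X$ be compact. Every balanced measure has $J\ge g$ by (4). If $g<\infty$, take probability measures $\mu_k$ with $\|\Delta\mu_k\|\to0$ and $J(\mu_k)\to g$. A weak limit point $\mu$ has $\int f\,d\Delta\mu=0$ for all $f\in cb\mathsf X$, so it is balanced. Lower semicontinuity gives $J(\mu)\le g$. $\square$

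**Lemma A.3.** *For every $h\in cb\mathsf X$ and $n\in\mathbb N$, we have $ng\ge\inf(\check T^nh-h)$.*

*Proof.* Let $v:=\frac1n\sum_{j<n}\check T^jh$. By concavity, $\check Tv\ge v+(\check T^nh-h)/n$. Now apply (6). $\square$

*Proof of Theorem 4.1.* The last assertion follows from (7) and Lemma A.3, with $h$ the constant $\sup v$.

*Sufficiency.* Let (2) hold, and let $\ell$ be a strict subsolution, so that $T_\sigma\ell\ge\ell+\varepsilon$ for all $\sigma$ and some $\varepsilon>0$. Here $\gamma(t)=\theta t$ and $\gamma_\infty=\infty$, so Lemmas 2.1(b) and A.2 provide a function $w$. For large $\tau$, put $u:=\tau w-\ell$ and $S_\sigma h:=T_\sigma(\ell+h)-\ell$. For $h\in\mathcal C_u$ we have $\varepsilon\le S_\sigma h\le u$. By concavity,

$$S_\sigma(th)\ge tS_\sigma h+(1-t)S_\sigma0\ge tS_\sigma h+(1-t)\varepsilon.$$

Lemma A.1 applies with $\delta=\varepsilon/\|u\|$. The sets $\ell+\mathcal C_u$ increase to $W_\ell$ as $\tau$ grows. So $\mathcal R$ is well posed on $W_\ell$, and Proposition 2.1 applies.

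*Necessity.* Let $\mathcal R$ be well posed, and put $\underline v:=\inf_\pi v_\pi$. Fix a constant $K\ge\sup\underline v+1$ for which (3) holds. The numbers $e_n:=\sup_\pi\|T^n_\pi K-v_\pi\|$ have a finite sum $E:=\sum_{n\ge0}e_n$. By (7), $\|\check T^nK-\underline v\|\le e_n$. So $\underline v$ is continuous and $\check T\underline v=\underline v$.

*Step 1: convergence extends down to $\underline v$.* Fix $\pi$, $n$ and $k$. Let $\pi'$ follow $\pi$ for $n$ periods and then follow a plan that attains $\check T^kK$. Then $T^n_{\pi'}K=T^n_\pi K$ and $T^{n+k}_{\pi'}K=T^n_\pi\check T^kK$. Comparing both with $v_{\pi'}$ gives $\|T^n_\pi K-T^n_\pi\check T^kK\|\le e_n+e_{n+k}$. Letting $k\to\infty$, we obtain

$$0\le T^n_\pi K-T^n_\pi\underline v\le e_n\qquad\text{for all }\pi\text{ and }n\ge0.\tag{11}$$

*Step 2: the worst-case beliefs are eventually discounting.* Fix $n\ge1$ with $e^{\theta E}e_n\le1/4$, and let $\pi$ be any plan. For $0\le j\le n$, put

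$$f_j:=T_{\sigma_j}\cdots T_{\sigma_{n-1}}\underline v,\qquad F_j:=T_{\sigma_j}\cdots T_{\sigma_{n-1}}K,$$

so that $f_n=\underline v$ and $F_n=K$. For $j<n$, define the positive linear operator

$$A_jh(x):=\beta(x,\sigma_j(x))\int h\,dQ_{f_{j+1}}(x,\sigma_j(x),\cdot).$$

By (11), $0\le F_j-f_j\le e_{n-j}$. The first inequality in (9) gives

$$F_j-f_j\ge e^{-\theta e_{n-j-1}}A_j(F_{j+1}-f_{j+1}).$$

Since $F_n-f_n\ge1$, iteration yields $e_n\ge e^{-\theta E}A_0\cdots A_{n-1}\mathbb 1$. Hence

$$A_0\cdots A_{n-1}\mathbb 1\le1/4.\tag{12}$$

*Step 3: possible discounting.* The left side of (12) is the expectation of $D_n$ when transitions follow the kernels $Q_{f_{j+1}}$. Under that law, $D_n\le1/2$ has probability at least $1/2$, by Markov's inequality. The functions $f_j$ are bounded by a constant $C$ that does not depend on $\pi$, so each kernel has density at most $e^{2\theta C}$ with respect to $P$. Therefore $\mathbb P^\pi_x\{D_n\le1/2\}\ge e^{-2\theta Cn}/2$, which is (2).

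*Step 4: the index is positive.* Let $N:=\max\{1,\|\beta\|\}^n$, and choose $\eta>0$ with $e^{n\theta N\eta}\le2$. Put $f'_j:=T_{\sigma_j}\cdots T_{\sigma_{n-1}}(\underline v-\eta)$. The Lipschitz bound gives $0\le f_j-f'_j\le N\eta$. By the second inequality in (9) and by (12),

$$f_0-f'_0\le e^{n\theta N\eta}\,\eta\,A_0\cdots A_{n-1}\mathbb 1\le\eta/2.$$

Moreover $f_0\ge\check T^n\underline v=\underline v$. As $\pi$ was arbitrary, $\check T^n(\underline v-\eta)\ge(\underline v-\eta)+\eta/2$. Lemma A.3 now gives $g\ge\eta/(2n)>0$. $\square$

We record a fact for later use. If $\mathcal R$ is well posed, $v\in mb\mathsf X$ and $c\ge0$, then

$$T_\sigma v\ge v+c\quad\Longrightarrow\quad v\le v_\sigma-c.\tag{13}$$

Indeed, $v\le T^n_\sigma v\le T^n_\sigma K\to v_\sigma$ for a large constant $K$. Hence $v+c\le T_\sigma v\le T_\sigma v_\sigma=v_\sigma$.

*Proof of Corollary 4.1.* For (a), necessity is part of Theorem 4.1. If $\inf r>0$, then a negative constant $\ell$ close to zero is a strict subsolution, and $mb\mathsf X_+\subset W_\ell$. So Theorem 4.1 also gives sufficiency.

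For (b), let $\rho(1)<1$. Then (2) holds, by Lemma 2.1. The same lemma and the power mean inequality give $\lambda<1$ and $w\in W_0$ with $\beta\int w\,dP\le\lambda w$. Choose $t>0$ with $\lambda':=\lambda e^{t\|w\|}<1$. Put $\ell:=-(t/\theta)w$ and $\varepsilon_0:=(1-\lambda')t\inf w$. The second inequality in (9), with $f=0$, gives $\beta M\ell\ge\lambda'\ell$. Hence

$$B(x,a,\ell)-\ell(x)\ge\inf r+\varepsilon_0/\theta.$$

So $\ell$ is a strict subsolution when $\theta\inf r>-\varepsilon_0$, and again $mb\mathsf X_+\subset W_\ell$.

Conversely, let $\mathcal R$ be well posed on $mb\mathsf X_+$ for $r\equiv0$. Then $v_\pi=\lim T^n_\pi0=0$. In Step 2 above, every $f_j$ is zero and $Q_{f_j}=P$. So (12) says that $d_n(1)\le1/4$.

For (c), apply Theorem 4.1 and (5) to constant rewards $r\to-\infty$. This shows that (2) and $H^*=\infty$ are necessary. If they hold, then $g=\infty$ for every $r$, and $\mathcal R$ is well posed. By (6), for each $c>0$ there is $\ell_c$ with $T_\sigma\ell_c\ge\ell_c+c$ for all $\sigma$. By (13), $\ell_c\to-\infty$ uniformly as $c\to\infty$. So the sets $W_{\ell_c}$ cover $mb\mathsf X$. $\square$

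### A.4. Proofs in Section 5.

*Proof of Proposition 5.1.* Call $x'$ a *successor* of $(x,a)$ if $P(x,a,\{x'\})>0$, and let $\min_{x,a}v$ be the minimum of $v$ over these successors. Let $P_{\min}$ be the least positive transition probability, and put $C:=\theta^{-1}\ln(1/P_{\min})$. Then

$$\min\nolimits_{x,a}v\le M_{x,a}v\le\min\nolimits_{x,a}v+C.\tag{14}$$

Any path of successive states and actions splits into cycles and a remainder of length less than $|\mathsf X|$.

(a) If (2) holds, then under any $\sigma$ and from any state there are possible paths with arbitrarily small $D_n$. One of them contains a $\sigma$-cycle with product below one.

Conversely, suppose that such cycles can always be reached, and take $r\equiv1$. For each $\sigma$, the program in which only $\sigma$ is feasible satisfies (2), because a path can reach such a cycle and stay on it. By Theorem 3.1, each $T_\sigma$ is globally stable on $W_0$. Howard's iteration therefore produces an increasing sequence of policy values. Since $\Sigma$ is finite, two consecutive values coincide, and this value solves the Bellman equation. Theorem 3.1 and Lemma 2.1(b) now give (2).

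For (b) and (c) we need the following observation. If $\mathcal R$ is well posed, then for all large $c$,

$$T_\sigma v\ge v+c\ \text{ for some }v\quad\Longrightarrow\quad\text{every }\sigma\text{-cycle has product below one}.\tag{15}$$

To see this, note that $v<0$ by (13). By (14), $v(x)<\beta(x,\sigma(x))v(x')$ for every successor $x'$ once $c>\|r\|+C\|\beta\|$. Thus $|v(x)|>\beta(x,\sigma(x))|v(x')|$, and we multiply these inequalities around the cycle.

(b) If $\mathcal R$ is well posed for all rewards, then $H^*=\infty$ by Theorem 4.1 and (5). By (6), the premise of (15) then holds for all $\sigma$ and $c$. Every cycle is a $\sigma$-cycle for some $\sigma$, so every cycle has product below one.

Conversely, if every cycle has product below one, then $D_n\le C'\lambda^n$ on all possible paths, for some $C'$ and $\lambda<1$. The difference $|M_{x,a}v-M_{x,a}v'|$ is at most the maximum of $|v-v'|$ over successors. Hence $\|T^n_\pi v-T^n_\pi v'\|\le C'\lambda^n\|v-v'\|$. Taking $v'=T_{\sigma_n}v$ shows that $T^n_\pi v$ converges geometrically, uniformly in $\pi$. The same bound shows that the limit does not depend on $v$.

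(c) We use the Brouwer degree (Deimling, 1985, Chapter 1), in an argument of the type used for Ambrosetti–Prodi problems. Let

$$T_\infty v(x):=\max_{a\in\Gamma(x)}\beta(x,a)\min\nolimits_{x,a}v.$$

Suppose that $T_\infty v=v$ and $v(x_0)\ne0$. Then there is an infinite path with $v(x_i)=\beta(x_i,a_i)v(x_{i+1})\neq0$. Its first repeated state closes a cycle with product one, which is excluded. So zero is the only fixed point of $T_\infty$. By continuity and homogeneity, $\|v-T_\infty v\|\ge\delta\|v\|$ for some $\delta>0$.

By (14), $T-T_\infty$ is bounded. Therefore $\Phi(v):=v-Tv$ satisfies $\|\Phi(v)\|\to\infty$ as $\|v\|\to\infty$, and its degree over large balls is the same at every target point. If $\Phi(v)=-c\mathbb 1$, then $T_\sigma v=v+c$ for a $v$-greedy $\sigma$. For large $c$ this contradicts (15), since $\sigma$ has a cycle with product above one. The degree is thus zero.

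Take a strict subsolution $\ell$ and, by Lemma A.2, a vector $u>\ell$ with $Tu<u$. Then $T$ maps the closed box $[\ell,u]$ into its interior, so $\Phi$ has degree one at the target $0$ on that box. By additivity of the degree, $\Phi$ has a zero inside the box and another outside it. $\square$

### A.5. Proofs in Section 6.

*Proof of Theorem 6.1.* (a) Write $\underline r:=\inf r$. For nonnegative $v$, the function $e^{-\theta v}$ is bounded and positive. So $B(\cdot,\cdot,v)$ is finite, and it is continuous when $v$ is continuous. Each $T_\sigma$ is order preserving, and it is concave by Hölder's inequality.

*An upper bound.* Choose $L>0$ such that $\bar be^z\chi(z)\le1/4$ for $z\le-L$. The lower bound on Gaussian tails gives a constant $C$ with $\ln\big(1/\mathbb P\{Z'\le-L\}\big)\le\theta C\chi(z)$ for all $z$. For $A\ge\max\{2C,4\|r\|\}$, put

$$u(x):=A\big(\tfrac14+\bar be^z\chi(z)\big).$$

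Since $u\le A/2$ on $\{z\le-L\}$, we have $M_{x,a}u\le A/2+C\chi(z)\le A\chi(z)$. Hence $Tu\le u$. Every element of $V_\kappa$ lies below $u$ when $A$ is large.

*A matching lower bound.* For every plan, $T^2_\pi0\ge\underline r+\underline r\,\underline b\,e^z$. When $m=m(z)$ is positive,

$$\mathbb E\exp\big(-\theta\underline r\,\underline b\,e^{Z'}\big)\le\exp\Big(-\frac{m^2}{8s^2}\Big)+\exp\big(-\theta\underline r\,\underline b\,e^{m/2}\big),$$

as is seen by splitting the expectation at $Z'=m/2$. The right side is at most $\exp(-m^2/(16s^2))$ for large $m$. Since also $M_{x,a}T^2_\pi0\ge\underline r$, there is $c>0$ with $M_{x,a}T^2_\pi0\ge c\chi(z)$ for all $x$, $a$ and $\pi$. Therefore

$$T^3_\pi0\ge\underline r+c\,\underline b\,e^z\chi(z)\ge\delta u$$

for some $\delta\in(0,1)$ that depends on $A$ but not on $\pi$.

*Convergence.* Let $S$ be a composition of three policy operators. It is concave and order preserving, and it maps $[0,u]$ into $[\delta u,u]$. So $S(th)\ge tSh+(1-t)\delta u$ for $h\in[0,u]$. We apply Lemma A.1 to consecutive blocks of three periods, using the last three to five periods to enter $\mathcal C_u$. For $0\le v\le u$ and $n\ge3$, this gives

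$$|T^n_\pi v-v_\pi|\le(1-\delta)^{\lfloor n/3\rfloor-1}u,$$

where $v_\pi:=\lim T^n_\pi0$. Since $u/\kappa$ is bounded, the convergence claim follows.

*Optimality.* Identity (7) holds for $0$ and for $u$, by Theorem A.1. Hence $T^n0\uparrow v^*$ and $T^nu\downarrow v^*$ locally uniformly, and $v^*$ is continuous. From $T^{n+1}0\le Tv^*\le T^{n+1}u$ we get $Tv^*=v^*$. Any solution in $[0,u]$ lies between $T^n0$ and $T^nu$, so it equals $v^*$. The same argument shows that $v_\sigma$ is the unique fixed point of $T_\sigma$ in $V_\kappa$. Thus $v_\sigma=v^*$ exactly when $T_\sigma v^*=Tv^*$, and Theorem A.1 supplies such a $\sigma$.

(b) If $r\le-c<0$, then $T^2_\pi0\le-c\,\underline b\,e^z$ for every plan. A nondegenerate lognormal variable has no finite positive exponential moment. So the certainty equivalent of $T^2_\pi0$ is $-\infty$ at every $(x,a)$, and the claim follows. $\square$
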